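# Sharp Learning-Rate Thresholds for AdaFM: Adaptive Steps Separate Time Scales by Themselves

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance-reduced minimax method AdaFM gives its two players learning rates with exponents $1/3\pm\delta$. Its guarantee approaches the rate $T^{-1/3}$ only as $\delta\to0$, yet the method is reported to fail at $\delta=0$. We determine when it works at $\delta=0$. Let $\tau$ be the ratio of the dual to the primal initial learning rate. On problems that are $\ell$-weakly convex and $\mu$-strongly concave, with bounded primal function, AdaFM converges on every instance if and only if $\tau>(\ell/\mu)^{2/3}$. It then attains the rate $O(T^{-1/3})$, with no logarithm and no bound on the gradients. Under a Polyak–Łojasiewicz condition with condition number $\kappa$, the threshold is $\Theta(\kappa^{4/3})$. Both thresholds are polynomially smaller than the ratios that constant steps require, because adaptive steps amplify their own ratio whenever the iterates cycle. With exact gradients and any common exponent $p\in(0,1]$, we prove the sharp threshold $(\ell/\mu)^{1-p}$. Raw stochastic gradients destroy this amplification, whereas variance reduction preserves it.

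## 1 Introduction

We consider the stochastic minimax problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y)=\mathbb E_\xi[f(x,y;\xi)],\tag{1}$$

where $f$ is non-convex in $x$. In $y$, it is either strongly concave (NC-SC) or satisfies the Polyak–Łojasiewicz condition (NC-PL). Gradient descent ascent (GDA) can fail on (1) unless $y$ moves on a faster time scale than $x$.

TiAda (Li et al., 2023) and AdaFM (Anonymous) produce this separation through unequal exponents. AdaFM divides its initial learning rates $\gamma$ and $\lambda$ by accumulated squared estimator norms, raised to the powers $1/3+\delta$ and $1/3-\delta$. The gap $\delta$ costs a power of $T$ in the rate, so one wants it small. The deep learning experiments of that paper use $\delta=0.001$, while its ablation on a quadratic shows failure at $\delta=0$. This leaves a basic question:

*For which initial learning rates does AdaFM converge with no gap between its exponents?*

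We find a sharp transition in $\tau=\lambda/\gamma$. Write $\kappa=L/\mu$ for the condition number, and $\kappa_\ell=\ell/\mu\le\kappa$ for the ratio of weak convexity in $x$ to strong concavity in $y$. Our contributions are as follows.

- **An exact NC-SC threshold.** At $\delta=0$, AdaFM converges on the whole class if and only if $\tau>\kappa_\ell^{2/3}$, and its rate is then $O(T^{-1/3})$. With tuned initial learning rates, the leading constant scales as $\sqrt\kappa$. The AdaFM paper states $\kappa^{4.5}$.
- **The NC-PL threshold.** The condition $\tau>\kappa^{4/3}$ gives the same rate, and it is necessary up to a universal factor.
- **All exponents.** With exact gradients and a common exponent $p\in(0,1]$, the NC-SC threshold is exactly $\kappa_\ell^{1-p}$. At $p=1$, the condition $\lambda>\gamma$ suffices for every condition number.
- **The roles of $\delta$ and of variance reduction.** Strictly below the threshold, a positive $\delta$ can take $e^{\Omega(1/\delta)}$ iterations to have any effect. Without variance reduction, the threshold rises to at least $\kappa_\ell$.

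## 2 Related Work

**Time-Scale Separation.** Lin et al. (2020) prove global convergence of constant-step GDA on NC-SC problems with a ratio of order $\kappa^2$. Li et al. (2022) show that order $\kappa$ is necessary and sufficient locally. Mourrat (2026) shows that GDA dynamics can fail under PL conditions. Ha (2026) rescales a limit cycle to show that a fixed ratio must be of order $\kappa^2$ on NC-PL problems. Our PL example follows the idea of a rescaled cycle, but it must remain invariant under steps that the trajectory itself determines.

**VR Techniques.** AdaFM takes its variance-reduced (VR) estimator from STORM (Cutkosky & Orabona, 2019). Its weighted accumulators follow STORM+ (Levy et al., 2021), and so does our expected error bound. For Moreau-envelope stationarity under mean-square smoothness, the tuned extragradient method of H. Zhang et al. (2026) uses $O(\kappa^{3/2}\epsilon^{-3})$ samples. S. Zhang et al. (2026) prove a matching lower bound for zero-respecting algorithms.

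**Adaptive Algorithms.** The closest earlier result is Lemma 2.1 of Yang et al. (2022). On one quadratic, it shows that GDA fails for $\tau\le\kappa_\ell$ and that AdaGrad-type methods fail for $\tau\le\sqrt{\kappa_\ell}$. Our Proposition 1 is their computation with a general exponent. Our main contribution is the converse: for the rules studied here, no function in the class needs a larger ratio than that quadratic.

Earlier positive results use inner loops (Yang et al., 2022), assumed bounds on the adaptive scaling (Huang et al., 2023), or unequal exponents (Li et al., 2023; Li & Huang, 2026). The last work obtains a parameter-free $\widetilde O(\epsilon^{-3})$ bound under weaker assumptions than ours. We know of no earlier sharp threshold for an adaptive VR method.

## 3 The Algorithm and Its Time-Scale Ratio

Write $z=(x,y)$ and $\omega_t=t^{2/3}$. For a pair of independent samples $\xi=(\xi^x,\xi^y)$, put $G(z;\xi)=(\nabla_xf(z;\xi^x),\nabla_yf(z;\xi^y))$. AdaFM maintains an estimator $g_t=(v_t,w_t)$ through

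$$g_{t+1}=G(z_{t+1};\xi_{t+1})+(1-1/\omega_t)\big(g_t-G(z_t;\xi_{t+1})\big).\tag{2}$$

Its accumulators and learning rates are

$$a_t=\sum_{i\le t}\omega_i\|v_i\|^2,\qquad b_t=\sum_{i\le t}\omega_i\|w_i\|^2,\qquad \eta_t^x=\frac{\gamma}{\bar a_t^{1/3+\delta}},\qquad \eta_t^y=\frac{\lambda}{b_t^{1/3-\delta}},\tag{3}$$

where $\bar a_t=\max\{a_t,b_t\}$. A player whose accumulator is zero does not move.

> **Algorithm 1** (AdaFM, unconstrained form).
> **Input:** $z_1$, $\gamma>0$, $\lambda>0$ and $\delta\in[0,1/3)$. Set $g_1=G(z_1;\xi_1)$.
> **For** $t=1,2,\dots$:
> 1. Compute $\eta_t^x$ and $\eta_t^y$ by (3).
> 2. Set $x_{t+1}=x_t-\eta_t^xv_t$ and $y_{t+1}=y_t+\eta_t^yw_t$.
> 3. Draw $\xi_{t+1}$ and compute $g_{t+1}$ by (2).

The following heuristic motivates our theorems and is not used in their proofs. Let $\delta=0$ and $a_t\ge b_t$. To first order, the $\omega$-weighted decrease of $f$ caused by $x$ is $\frac32\gamma a_t^{2/3}$, and the increase caused by $y$ is $\frac32\lambda b_t^{2/3}$. If the iterates cycle, these amounts must balance. Then $a_t/b_t\approx\tau^{3/2}$, and so

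$$\eta_t^y/\eta_t^x=\tau\,(a_t/b_t)^{1/3}\approx\tau^{3/2}.$$

Thus any cycle raises the ratio from $\tau$ to $\tau^{3/2}$, whatever the objective. If cycles are impossible at the raised ratio, the method should converge.

## 4 Theoretical Analysis

Let $\Phi(x)=\max_yf(x,y)$ and $D(z)=\sup\Phi-f(z)$. Throughout, $0<\mu\le\ell\le L$, and

$$\kappa=L/\mu,\qquad \kappa_\ell=\ell/\mu,\qquad \tau=\lambda/\gamma.$$

**Assumption 1 (Smoothness).** Every $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz, and $f(x,y)+\frac\ell2\|x\|^2$ is convex in $x$.

**Assumption 2 (Bounded Noise).** The stochastic gradients are unbiased, and $\|\nabla f(z;\xi)-\nabla f(z)\|\le\sigma$.

**Assumption 3 (Bounded Primal Range).** $\Phi$ is finite, and $\sup\Phi-\inf\Phi\le\Delta$.

**Remark 1.** The choice $\ell=L$ is always valid. Assumption 2 weakens AdaFM's bounded-gradient assumption, which cannot hold for a strongly concave function on the whole space. Assumption 3 combines AdaFM's upper bound on $\Phi$ with the usual lower bound.

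The letter $c$ denotes universal positive constants. The letter $C$ and the symbol $\lesssim$ allow dependence on $L,\ell,\mu,\sigma,\Delta,\gamma,\lambda$ and $D(z_1)$ only. In particular, they do not depend on $T$ or the dimensions.

### 4.1 Analysis of the NC-SC Setting

**Assumption 4 (Strong Concavity).** $f(x,\cdot)$ is $\mu$-strongly concave for every $x$.

**Theorem 1 (Threshold, NC-SC).** *Under Assumptions 1–4, Algorithm 1 with $\delta=0$ has the following properties.*

*(i) If $\tau>\kappa_\ell^{2/3}$, then for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(z_t)\|\le\frac{C}{T^{1/3}}.\tag{4}$$

*(ii) If $\tau\ge2\kappa_\ell^{2/3}$, then for every $T\ge C$,*

$$\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla_xf(z_t)\|+\sqrt{\kappa_\ell}\,\|\nabla_yf(z_t)\|\Big]\le\frac{c\Lambda}{T^{1/3}},\qquad \Lambda=\Big(\frac\Delta\gamma\Big)^{3/4}+(L\kappa_\ell\gamma)^{3/2}+\sigma\sqrt{\kappa_\ell}.$$

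*(iii) If $\tau\le\kappa_\ell^{2/3}$ and $L\ge\ell+\mu$, there is a noiseless instance on which $\|\nabla f(z_t)\|$ is positive and nondecreasing.*

The usual analysis needs a large ratio $\eta^y_t/\eta_t^x$ at every step, and (3) does not provide one. We instead compare two cumulative inequalities. Up to errors, the change in $f$ gives $\gamma a_T^{2/3}\le\lambda b_T^{2/3}$. The change in a weighted squared gradient norm gives $\mu\lambda^2b_T^{1/3}\le\ell\gamma^2a_T^{1/3}$. These are incompatible exactly when $\tau^3>\kappa_\ell^2$, so the accumulators cannot outgrow the errors. The use of a weighted gradient norm is Krasovskii's method, applied to convex-concave dynamics by Feijer & Paganini (2010). The proof is in Appendix C.

**Remark 2.** If only $L$ and $\mu$ are specified and $\kappa\ge2$, the threshold lies between $(\kappa-1)^{2/3}$ and $\kappa^{2/3}$. To see this, take $\ell=L$ in (i) and $\ell=L-\mu$ in (iii).

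**Remark 3.** With $\ell=L$ and $\gamma^3=\Delta/(L\kappa)^2$, we have $\Lambda=\sqrt\kappa\,(2\sqrt{L\Delta}+\sigma)$. By Lemma 2(d), the quantity in (ii) controls the gradient of the Moreau envelope of $\Phi$. For sufficiently small $\epsilon$, AdaFM therefore reaches $\epsilon$-stationarity of that envelope with

$$O\big(\kappa^{3/2}(L\Delta+\sigma^2)^{3/2}\epsilon^{-3}\big)$$

samples. These powers of $\kappa$ and $\epsilon$ equal those of H. Zhang et al. (2026) and S. Zhang et al. (2026), although the latter's lower bound concerns a larger oracle class. AdaFM attains them with two samples per iteration and no extragradient step.

### 4.2 Analysis of the NC-PL Setting

**Assumption 5 (PL Condition).** $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ for all $x,y$.

**Theorem 2 (Threshold, NC-PL).** *Under Assumptions 1–3 and 5, Algorithm 1 with $\delta=0$ has the following properties.*

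*(i) If $\tau>\kappa^{4/3}$, then (4) holds.*

*(ii) There is a universal $c_0>0$ such that, if $\kappa\ge2$ and $\tau\le c_0\kappa^{4/3}$, some noiseless instance has $\inf_t\|\nabla f(z_t)\|>0$.*

The gradient-norm inequality is unavailable here, so we replace it by a descent inequality for $\Phi$ (Appendix D). Appendix A constructs the instance for (ii).

**Remark 4.** The two settings differ by a factor of order $\kappa^{2/3}$ in the ratio that AdaFM needs. The NC-PL threshold is still well below the order $\kappa^2$ that fixed ratios require (Ha, 2026).

### 4.3 Analysis of Other Exponents

For $p\in(0,1]$, consider the updates of Algorithm 1 with exact gradients $(v_t,w_t)=\nabla f(z_t)$ and

$$a_t=\sum_{i\le t}\|v_i\|^2,\qquad b_t=\sum_{i\le t}\|w_i\|^2,\qquad \eta_t^x=\gamma a_t^{-p},\qquad\eta_t^y=\lambda b_t^{-p}.\tag{5}$$

Each player uses only its own gradients. The case $p=1/2$ is scalar AdaGrad.

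**Theorem 3 (All Exponents).** *Under Assumptions 1 and 3, rule (5) gives $\sum_{t\ge1}\|\nabla f(z_t)\|^2<\infty$ in each of the following cases:*

*(i) Assumption 4 holds and $\tau>\kappa_\ell^{1-p}$;*

*(ii) Assumption 5 holds and $\tau>\kappa^{2(1-p)}$.*

*If $L\ge\ell+\mu$, the condition on $\tau$ in (i) is also necessary for convergence on every instance.*

**Remark 5.** At $p=1$, the choice $\lambda=2\gamma$ gives the rate $O(T^{-1/2})$ on both classes for every condition number. With exact gradients, parameter-free convergence thus needs neither unequal exponents nor coupled accumulators. We make no claim about the size of the constant in this case.

## 5 Test Functions

The trajectories in this section can be computed exactly, so we give proofs in place of simulations. We use the quadratic of Yang et al. (2022),

$$f_0(x,y)=-\frac\mu2\zeta^2,\qquad \zeta=y-\sqrt{\kappa_\ell}\,x.$$

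It is $\ell$-weakly convex, $\mu$-strongly concave and $(\ell+\mu)$-smooth, with $\Phi\equiv0$. For $\mu=1$ and $\kappa_\ell=4$, it is AdaFM's test function once the sign of the $y^2$ term printed there is corrected.

With exact gradients, $w_t=-\mu\zeta_t$ and $v_t=-\sqrt{\kappa_\ell}\,w_t$. Hence $a_t=\kappa_\ell b_t$ and

$$\zeta_{t+1}=\big(1+\mu(\kappa_\ell\eta_t^x-\eta_t^y)\big)\zeta_t.\tag{6}$$

### 5.1 Failure at and below the Threshold

**Proposition 1.** *Let $\zeta_1\neq0$ and $\tau\le\kappa_\ell^{1-p}$. Under rule (5), $\|\nabla f_0(z_t)\|$ is nondecreasing. The same holds for Algorithm 1 with $\delta=0$, taking $p=1/3$.*

*Proof.* In both cases $\kappa_\ell\eta^x_t-\eta_t^y=\gamma b_t^{-p}(\kappa_\ell^{1-p}-\tau)\ge0$. Apply (6). ∎

This proves Theorem 1(iii) and the necessity claim in Theorem 3.

### 5.2 The Effect of δ

**Proposition 2.** *Run Algorithm 1 on $f_0$ with exact gradients, $\delta>0$ and $|w_1|=1$. Put $k=\mu\gamma\kappa_\ell^{2/3}$. The gradient norm does not decrease at any step*

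$$t\le(1+k)^{-3/5}\big(\kappa_\ell^{2/3-\delta}/\tau\big)^{1/(10\delta)}.$$

*Proof.* The factor in (6) is at least one when $b_t\le b^*:=(\kappa_\ell^{2/3-\delta}/\tau)^{1/(2\delta)}$. While this holds, $b_t\ge w_t^2\ge1$, so $|w_{t+1}|\le|w_t|+k|w_t|^{1/3}$. By concavity, $|w_{t+1}|^{2/3}\le|w_t|^{2/3}+k$. Induction gives $w_t^2\le(1+k)^3t^3$ and $b_t\le(1+k)^3t^5\le b^*$ throughout the stated range. ∎

For example, take $\mu=1$, $\kappa_\ell=4$, the default $\gamma=\lambda=1$, and $\delta=0.001$. The gradient norm then does not decrease during the first $10^{39}$ iterations. By Theorem 1, the choice $\gamma=1$, $\lambda=3$ converges even at $\delta=0$.

### 5.3 The Effect of Variance Reduction

**Proposition 3.** *Use raw stochastic gradients in (5), with $\eta_t^x=\gamma\max\{a_t,b_t\}^{-p}$ as in TiAda. If $\sigma>0$, $L\ge\ell+\mu$ and $\tau\le\kappa_\ell$, some instance satisfying Assumptions 1–4 has*

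$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\|\nabla f(z_t)\|^2>0\quad\text{almost surely}.$$

*Without the maximum, this holds for every $\tau$.*

*Proof.* Add a dual coordinate $y'$ and use $f_0(x,y)-\frac\mu2y'^2+\xi y'$, with $\xi$ uniform on $\{\pm\sigma\}$. Take $|\zeta_1|$ so large that $\mu\eta^y_1<1$. Equation (6) still holds, so $\zeta_t\neq0$ for all $t$.

The stochastic derivative in $y'$ has magnitude at least $\sigma$ with conditional probability at least $1/2$. The martingale strong law gives $\liminf b_t/t\ge\sigma^2/2$ almost surely.

Suppose that $a_t=o(t)$ on such a path. In either case of the proposition, $\kappa_\ell\eta_t^x\ge\eta_t^y$ eventually. Then $|\zeta_t|$ is eventually nondecreasing, which contradicts $a_t=o(t)$. Since $a_t=\sum_{i\le t}\|\nabla_xf(z_i)\|^2$, the claim follows. ∎

## 6 Conclusion

AdaFM separates time scales even when its exponents are equal. It attains the rate $T^{-1/3}$ on the NC-SC class exactly when $\lambda/\gamma>\kappa_\ell^{2/3}$, and its NC-PL threshold is $\Theta(\kappa^{4/3})$. We have not determined the constant in the latter threshold or the burn-in time in Theorem 1(ii). Dual constraints and unbounded primal functions also remain open.

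## References

Anonymous. AdaFM: Adaptive variance-reduced algorithm for stochastic minimax optimization. Manuscript under double-blind review.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

D. Feijer and F. Paganini. Stability of primal–dual gradient dynamics and applications to network optimization. *Automatica*, 2010.

J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

F. Huang, X. Wu, and Z. Hu. AdaGDA: Faster adaptive gradient descent ascent methods for minimax optimization. *AISTATS*, 2023.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

K. Levy, A. Kavis, and V. Cevher. STORM+: Fully adaptive SGD with recursive momentum for nonconvex optimization. *NeurIPS*, 2021.

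H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. *ICML*, 2022.

X. Li, J. Yang, and N. He. TiAda: A time-scale adaptive algorithm for nonconvex minimax optimization. *ICLR*, 2023.

Y. Li and N. Huang. Adaptive variance-reduced stochastic gradient descent ascent algorithm for nonconvex–PL minimax optimization. arXiv:2612.34249, 2026.

T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.

J. Yang, X. Li, and N. He. Nest your adaptive algorithm for parameter-agnostic nonconvex minimax optimization. *NeurIPS*, 2022.

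H. Zhang, M. Zhang, Z. Xu, and Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747, 2026.

S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.

## A Additional Test Function

We prove Theorem 2(ii). If $\tau\le1$, apply Proposition 1 with $\ell=\mu$. Assume now that $\tau>1$, put $\nu=\tau^{-3/4}$, and take $\ell=L$. We construct a PL function whose gradient is that of a bilinear game on an annulus.

**Construction.** Identify $\mathbb R^2$ with $\mathbb C$, with the real inner product. Let $x\in\mathbb C$, $y=(y',y'')\in\mathbb C^2$ and $u=y'+y''$. Fix the following functions, independently of $\nu$.

- Define $\Gamma$ by $\Gamma(0)=0$, with $\Gamma'(r)=2r$ on $[0,1]$, $\Gamma'(r)=3-r$ on $[1,2]$, and $\Gamma'(r)=r/2$ on $[2,\infty)$. Then $\Psi=\Gamma(|\cdot|)$ has a Lipschitz gradient and satisfies $|\nabla\Psi|^2\ge\Psi/4$.
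- Let $h:\mathbb C\to\mathbb C$ be smooth and compactly supported, with $h(u)=\mathrm i(3-|u|)u/|u|$ for $1\le|u|\le2$.
- Let $\phi_1:\mathbb C\to[0,1]$ be smooth, compactly supported and equal to one near zero, with $\sup|\nabla\phi_1|\cdot\sup|h|\le1/2$.
- Let $\phi_2:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$.

Put $k=y''+\phi_1(y'')h(u)$. For fixed $u$, the map $y''\mapsto k$ is the identity plus a contraction. Thus $y\mapsto(u,k)$ is a smooth diffeomorphism. It is linear outside a compact set, so its Jacobian and inverse Jacobian are bounded by universal constants.

For a small universal $\varepsilon\le1/3$, define

$$\varphi(x,u)=\phi_2\big(\varepsilon\nu\log(|x|^2+|u|^2)\big)\langle x,u\rangle,\qquad F(x,y)=\varphi(x,u)-\frac\nu2|u|^2-\nu\Psi(k).$$

**Verification of the assumptions.** At radius $\varrho=|(x,u)|$, the cutoff in $\varphi$ has gradient $O(\varepsilon\nu/\varrho)$ and Hessian $O(\varepsilon\nu/\varrho^2)$. Choose $\varepsilon$ so that $\|\nabla^2\varphi\|\le2$ and $\|\nabla^2_{uu}\varphi\|\le\nu/2$. Then $F$ is $L_0$-smooth for a universal $L_0$.

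In the coordinates $(u,k)$, the function $F$ is a $\nu/2$-strongly concave function of $u$ minus $\nu\Psi(k)$. It is therefore PL with constant $\nu/8$. By the Jacobian bounds, it is PL in $y$ with constant $c_1\nu$ for a universal $c_1>0$. Its primal function takes values in $[0,\max\varphi]$, and $\varphi$ has compact support.

For $S>0$, let $\beta=L/L_0$ and $f(z)=\beta S^2F(z/S)$. This function is $L$-smooth and has bounded primal range. It satisfies Assumption 5 whenever $\tau\le(c_1\kappa/L_0)^{4/3}$, which defines $c_0$.

**The trajectory.** Consider the annulus

$$\mathcal A=\{x=\mathrm i\nu u,\ y=(u,0):\ 1\le|u|\le2\}.$$

Both cutoffs equal one near $\mathcal A$. On $\mathcal A$ we have $(\nabla\Psi)(h(u))=\mathrm iu$ and $\nabla_u[\Psi(h(u))]=-u$. The chain rule gives

$$\nabla_xF=u,\qquad\nabla_{y'}F=\mathrm i\nu u,\qquad\nabla_{y''}F=0.$$

Start at $z_1/S\in\mathcal A$ with $u_1=1$. While the scaled iterates remain in $\mathcal A$, we have $b_t=\nu^2a_t$, and hence $\eta^x_t/\eta_t^y=\nu^{2/3}/\tau=\nu^2$. The next scaled iterate is therefore $(\mathrm i\nu u_{t+1},u_{t+1},0)$, where

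$$u_{t+1}=(1+\mathrm i\beta\nu\eta_t^y)\,u_t.$$

In particular $|u_t|\ge1$, so $b_t\ge\frac35(\beta S\nu)^2t^{5/3}$. Consequently $(\eta^y_t)^2=O(S^{-4/3}t^{-10/9})$. For large $S$, the sum of $(\beta\nu\eta_t^y)^2$ over these steps is at most one, so $|u_{t+1}|^2\le e<4$. By induction the trajectory never leaves $\mathcal A$, and $\|\nabla f(z_t)\|\ge\beta S$ for all $t$. ∎

## B Useful Lemmas

**Lemma 1.** *Let $0=h_0\le h_1\le\dots\le h_t$ and $q\in(0,1)$. If $h_i\le\hat h_i\le h_{i-1}+m$ for all $i$, then*

$$\frac{h_t^{1-q}-m^{1-q}}{1-q}\le\sum_{i\le t}\frac{h_i-h_{i-1}}{\hat h_i^{\,q}}\le\frac{h_t^{1-q}}{1-q}.$$

*The upper bound needs only $\hat h_i\ge h_i$. Terms with zero numerator are omitted.*

*Proof.* For $u\in[h_{i-1},h_i]$, we have $(u+m)^{-q}\le\hat h_i^{-q}\le u^{-q}$. Integrate and sum. ∎

**Lemma 2.** *Suppose Assumptions 1, 3 and 5 hold. (Assumption 4 implies Assumption 5.)*

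*(a) We have $0\le D\le\Delta+\|\nabla_yf\|^2/(2\mu)$, $\ \|\nabla_xf\|^2\le2\ell D$, and $\|\nabla f\|^2\le2LD$.*

*(b) The function $\Phi$ is $2\kappa L$-smooth, and $\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|$.*

*(c) Under Assumption 4, with $J=\operatorname{diag}(-I,I)$,*

$$\langle J(z'-z),\nabla f(z')-\nabla f(z)\rangle\le\ell\|x'-x\|^2-\mu\|y'-y\|^2.$$

*(d) The envelope $\Phi_\ell(x)=\min_{x'}\{\Phi(x')+\ell\|x'-x\|^2\}$ satisfies*

$$\|\nabla\Phi_\ell(x)\|\le4\|\nabla_xf(x,y)\|+2\sqrt{\kappa_\ell}\,\|\nabla_yf(x,y)\|.$$

*Proof.* (a) The first claim follows from the PL inequality. For the others, use $f\le\sup\Phi$ at the points $(x+\nabla_xf/\ell,\,y)$ and $z+\nabla f/L$.

(b) By Nouiehed et al. (2019, Lemma A.5), $\Phi$ is $(L+\kappa L)$-smooth, and $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$. By Karimi et al. (2016, Appendix A), some maximizer lies within distance $\|\nabla_yf(x,y)\|/\mu$ of $y$.

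(c) This is monotonicity of the saddle operator of the convex-concave function $f+\frac\ell2\|x\|^2+\frac\mu2\|y\|^2$.

(d) Let $\hat x$ be the minimizer and $\varrho=\|\hat x-x\|$, so that $\|\nabla\Phi_\ell(x)\|=2\ell\varrho$. Then

$$\Phi(x)\ge f(\hat x,y)+\ell\varrho^2\ge f(x,y)-\|\nabla_xf\|\varrho+\tfrac\ell2\varrho^2.$$

Apply the PL inequality and solve for $\varrho$. ∎

## C Analysis of Theorem 1

Let $s_t=(s_t^x,s_t^y)=z_{t+1}-z_t$, $e_t=g_t-\nabla f(z_t)$, $D_t=D(z_t)$ and $H_t=\bar a_t+t$. Define

$$A_t=\sum_{i\le t}\omega_i\eta_i^x\|v_i\|^2,\quad B_t=\sum_{i\le t}\omega_i\eta_i^y\|w_i\|^2,\quad X_t=\sum_{i\le t}\omega_i\|s_i^x\|^2,\quad Y_t=\sum_{i\le t}\omega_i\|s_i^y\|^2.$$

Also put $Q_t=X_t+Y_t$ and $m_t=\max_{i\le t}\omega_i\|g_i\|^2$. Lemma 1 gives

$$\begin{gathered}A_t\le\tfrac32\gamma a_t^{2/3},\qquad \tfrac32\lambda(b_t^{2/3}-m_t^{2/3})\le B_t\le\tfrac32\lambda b_t^{2/3},\\ X_t\le3\gamma^2a_t^{1/3},\qquad 3\lambda^2(b_t^{1/3}-m_t^{1/3})\le Y_t\le3\lambda^2b_t^{1/3}.\end{gathered}\tag{7}$$

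We will use $\omega_0=0$, $\ \omega_i-\omega_{i-1}\le\omega_i/i\le1$, and $\sum_{i\le t}1/\omega_i\le3t^{1/3}$.

Smoothness gives

$$\big|D_{t+1}-D_t-\eta_t^x\|v_t\|^2+\eta_t^y\|w_t\|^2\big|\le d_t:=\|e_t\|\|s_t\|+\tfrac L2\|s_t\|^2.\tag{8}$$

For a fixed horizon $T$, write

$$H=H_T,\qquad \mathcal E=\sum_{t\le T}\|e_t\|^2+\omega_T\|e_{T+1}\|^2,\qquad W=T^{1/3}\sqrt{\mathcal EQ_T}+\tfrac L2Q_T.$$

By Cauchy–Schwarz, $\sum_{t\le T}\omega_td_t\le W$. Multiplying (8) by $\omega_t$ and summing by parts gives

$$\Big|A_t-B_t-\omega_tD_{t+1}+\sum_{i\le t}(\omega_i-\omega_{i-1})D_i\Big|\le W\qquad(t\le T).\tag{9}$$

### C.1 Intermediate Lemmas of Theorem 1

**Lemma 3 (Estimator Errors).** *Under Assumptions 1–2, on every path,*

$$\sum_{i\le t}\frac{\|e_i\|^2}{\omega_i}+\sum_{i\le t}\omega_i\|g_{i+1}-g_i\|^2\lesssim H_t^{1/3}.\tag{10}$$

*Moreover,*

$$\mathbb E\,\mathcal E\le54L^2\,\mathbb EQ_T+74\sigma^2T^{1/3}\lesssim\mathbb EH^{1/3}.\tag{11}$$

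*Proof.* Put $N=G(\cdot\,;\xi_{t+1})-\nabla f$ and $n_{t+1}=N(z_{t+1})-N(z_t)+N(z_t)/\omega_t$. This is a martingale difference, and $\|n_{t+1}\|\le3L\|s_t\|+2\sigma/\omega_t$. Hence

$$\sum_{i\le t}\omega_i\|n_{i+1}\|^2\le18L^2Q_t+24\sigma^2t^{1/3}\lesssim H_t^{1/3}.\tag{12}$$

Equation (2) gives $e_{t+1}=(1-1/\omega_t)e_t+n_{t+1}$, or equivalently

$$g_{t+1}-g_t=\nabla f(z_{t+1})-\nabla f(z_t)-e_t/\omega_t+n_{t+1}.\tag{13}$$

By convexity, $\|e_{t+1}\|^2\le(1-1/\omega_t)\|e_t\|^2+\omega_t\|n_{t+1}\|^2$. Summing and using $\|e_1\|^2\le2\sigma^2$ bounds the first sum in (10). The second then follows from (12) and (13).

Orthogonality of the martingale difference gives

$$\omega_t\mathbb E\|e_{t+1}\|^2\le(\omega_t-1)\mathbb E\|e_t\|^2+\omega_t\mathbb E\|n_{t+1}\|^2.$$

Here $\omega_1-1=0$, and $\omega_t-1\le\omega_{t-1}-1/3$ for $t\ge2$. Summing and applying (12) proves (11). ∎

The next lemma takes the place of a bounded-gradient assumption.

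**Lemma 4 (A Priori Growth).** *Under Assumptions 1–3 and 5, let $\tau>\kappa_\ell^{2/3}$. Then, on every path,*

$$\bar a_t\lesssim t^2,\qquad P_t:=\sum_{i\le t}\frac{\omega_i\|g_i\|^2}{i}\lesssim H_t^{1/2},\qquad m_t\lesssim H_t^{2/3},\qquad\sum_{i\le t}\|s_i\|^2\lesssim\log(2t).$$

*Proof.* Let $K=\max\{1,\max_{t\le T}\bar a_t/t^2\}$, and consider $t\le T$. Since $a_i+b_i\le2Ki^2$, Lemma 1 gives $P_t\le4\sqrt{K\bar a_t}$. For $i\ge2$,

$$\omega_i\|g_i\|^2-\omega_{i-1}\|g_{i-1}\|^2\le\omega_i\|g_i\|^2/i+2\omega_{i-1}\|g_i\|\|g_i-g_{i-1}\|.$$

Summing, and using Cauchy–Schwarz and (10), yields

$$m_t\le4\sqrt{K\bar a_t}+CH_t^{2/3}\lesssim Kt^{4/3}.\tag{14}$$

Lemma 2(a) gives $\|v_i\|\le\sqrt{\kappa_\ell}\|w_i\|+C(1+\|e_i\|)$. By Minkowski's inequality and (10),

$$\sqrt{a_t}\le\sqrt{\kappa_\ell b_t}+C\big(t^{5/6}+t^{2/3}H_t^{1/6}\big)\le\sqrt{\kappa_\ell b_t}+CK^{1/6}t.\tag{15}$$

Fix $\theta\in(\kappa_\ell^{2/3}/\tau,1)$, and put $\pi_t=K^{1/3}t^{4/3}+K^{2/3}t^{8/9}$. Equations (7), (14) and (15) imply $A_t-\theta B_t\le C\pi_t$. Summing by parts with the decreasing weights $1/\omega_i$ gives

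$$\sum_{i\le t}\big(\eta_i^x\|v_i\|^2-\theta\eta_i^y\|w_i\|^2\big)\le C\frac{\pi_t}{\omega_t}+C\sum_{i<t}\pi_i\,i^{-5/3}\le C\frac{\pi_t}{\omega_t}.$$

Now sum (8) without weights. We have $D_{t+1}\ge0$, and $\sum_{i\le t}d_i\lesssim H_t^{1/3}$ by (7) and (10). Therefore

$$(1-\theta)\frac{B_t}{\omega_t}\le(1-\theta)\sum_{i\le t}\eta_i^y\|w_i\|^2\lesssim H_t^{1/3}+\frac{\pi_t}{\omega_t}\lesssim\frac{\pi_t}{\omega_t}.$$

By (7), (14) and (15), it follows that $\bar a_t^{2/3}\lesssim\pi_t$. In other words,

$$(\bar a_t/t^2)^{2/3}\le CK^{1/3}+Ct^{-4/9}K^{2/3}.$$

Beyond a constant index $t_0$, the last term is at most $K^{2/3}/2$. For $t\le t_0$, the value $\bar a_t$ is bounded by a constant, because $\|g_1\|\lesssim1$ and $\|g_{t+1}\|\le\|g_t\|+CH_t^{1/6}$. Hence $K\lesssim1$.

This proves the first three claims. The last follows from $Q_i\lesssim i^{2/3}$ by summation by parts. ∎

**Lemma 5 (Energy Inequality).** *Under Assumptions 1–4, let $\tau>\kappa_\ell^{2/3}$. There is a random variable $R\ge H^{2/9}$ with $\mathbb ER^2\lesssim\mathbb EH^{5/9}$ such that, for all $t\le T$,*

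$$b_t^{2/3}+\frac{\omega_t\|w_{t+1}\|^2}{3\mu\lambda}\le\big(\kappa_\ell\tau^{-2}a_t^{1/3}+R\big)^2.\tag{16}$$

*Proof.* We have $Js_i=(\eta_i^xv_i,\eta_i^yw_i)$. Lemma 2(c) and (13) give

$$\sum_{i\le t}\omega_i\langle Js_i,g_{i+1}-g_i\rangle\le\ell X_t-\mu Y_t+\sum_{i\le t}\|s_i\|\|e_i\|+M_t,\tag{17}$$

where $M_t=\sum_{i\le t}\omega_i\langle Js_i,n_{i+1}\rangle$ is a martingale.

We bound the $y$-part of the left side from below, path by path. Let $\hat b_i=\max\{b_i,H^{1/3}\}$ and $\hat\eta_i=\lambda\hat b_i^{-1/3}$. By (7) and (10), replacing $\eta_i^y$ by $\hat\eta_i$ changes this part by at most

$$\sum_{i\le t:\ b_i<H^{1/3}}\omega_i\|s_i^y\|\|w_{i+1}-w_i\|\lesssim H^{1/18}H^{1/6}=H^{2/9}.$$

Since $\hat\eta_i$ is nonincreasing, expanding squares and summing by parts gives

$$\begin{aligned}2\sum_{i\le t}\omega_i\hat\eta_i\langle w_i,w_{i+1}-w_i\rangle\ge{}&\omega_t\hat\eta_t\|w_{t+1}\|^2-\sum_{i\le t}\frac{\omega_i\hat\eta_i\|w_i\|^2}{i}\\&-\sum_{i\le t}\omega_i\hat\eta_i\|w_{i+1}-w_i\|^2.\end{aligned}$$

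Lemma 4 gives $1/i\lesssim b_i^{-1/2}$, so the first subtracted sum is $\lesssim H^{1/6}$ by Lemma 1. The second is $\lesssim H^{-1/9}H^{1/3}=H^{2/9}$ by (10).

The same argument, with $\bar a_i$ in place of $b_i$, shows that the $x$-part is at least $-CH^{2/9}$. Also, $Y_t\ge3\lambda^2\hat b_t^{1/3}-CH^{2/9}$ by (7) and Lemma 4. Substituting into (17) and dividing by $3\mu\lambda^2$ gives

$$\hat b_t^{1/3}+\frac{\omega_t\|w_{t+1}\|^2}{6\mu\lambda\,\hat b_t^{1/3}}\le\kappa_\ell\tau^{-2}a_t^{1/3}+R,$$

where, for a suitable $C\ge1$,

$$R=C\Big(H^{2/9}+\sum_{i\le T}\|s_i\|\|e_i\|+\max_{t\le T}|M_t|\Big).$$

Squaring proves (16).

It remains to bound $\mathbb ER^2$. By Cauchy–Schwarz, Lemma 4, (11) and $H\ge T$,

$$\mathbb E\Big(\sum_{i\le T}\|s_i\|\|e_i\|\Big)^2\lesssim\log(2T)\,\mathbb EH^{1/3}\lesssim\mathbb EH^{5/9}.$$

By (3), $\omega_i\|s_i\|^2\lesssim m_T^{1/3}\lesssim H^{2/9}$. Doob's inequality and (12) then give

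$$\mathbb E\max_{t\le T}M_t^2\le4\,\mathbb E\sum_{i\le T}\omega_i^2\|s_i\|^2\|n_{i+1}\|^2\lesssim\mathbb EH^{5/9}.\qquad∎$$

### C.2 Proof of Theorem 1

Part (iii) is Proposition 1. For (i) and (ii), set $\vartheta=\kappa_\ell^2/\tau^3<1$. Since $\kappa_\ell\ge1$, we also have $\kappa_\ell\tau^{-2}<1$.

**Step 1: a lower bound on $A_T$.** If $b_t>a_t$, then (16) implies $b_t\lesssim R^3$. Moreover, $m_T\lesssim H^{2/3}\le R^3$. Thus $\bar a_t\le a_{t-1}+CR^3$ for all $t\le T$, and Lemma 1 gives

$$A_T\ge\tfrac32\gamma\bar a_T^{2/3}-CR^2.$$

**Step 2: an upper bound on $A_T$.** By (9), $A_T\le B_T+\omega_TD_{T+1}+W$. By (10) and Lemma 4, $\omega_T\|w_{T+1}\|^2\lesssim H^{2/3}$. Lemma 2(a) therefore gives

$$\omega_TD_{T+1}\le\Delta T^{2/3}+\frac{\omega_T\|w_{T+1}\|^2}{2\mu}+C\big(H^{1/3}\sqrt{\mathcal E}+\mathcal E\big).$$

By (7) and (16),

$$B_T+\frac{\omega_T\|w_{T+1}\|^2}{2\mu}\le\tfrac32\lambda\big(\kappa_\ell\tau^{-2}a_T^{1/3}+R\big)^2\le\tfrac32\gamma\vartheta\,\bar a_T^{2/3}+C\big(H^{1/3}R+R^2\big).$$

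Combining the two steps gives

$$\tfrac32\gamma(1-\vartheta)\bar a_T^{2/3}\le\Delta T^{2/3}+W+C\big(H^{1/3}(R+\sqrt{\mathcal E})+R^2+\mathcal E\big).\tag{18}$$

**Step 3: expectations.** Put $\chi=T^{-1/3}(\mathbb E\bar a_T^{2/3})^{1/2}$ and $q=T^{-1/3}\mathbb EQ_T$. Since $H\ge T$, each of $\mathbb ER^2$, $\mathbb E\mathcal E$ and $\mathbb EQ_T$ is $\lesssim T^{-1/9}\mathbb EH^{2/3}$. Also, $\mathbb EH^{2/3}\le(1+\chi^2)T^{2/3}$. Taking expectations in (18), and using Cauchy–Schwarz and (11), we obtain

$$\tfrac32\gamma(1-\vartheta)\chi^2\le\Delta+8Lq+9\sigma\sqrt q+CT^{-1/18}(1+\chi^2).\tag{19}$$

By (7), $q\lesssim\chi$. Hence (19) gives $\chi\lesssim1$ for $T\ge C$. Lemma 4 gives the same bound for smaller $T$.

By Cauchy–Schwarz and Jensen's inequality,

$$\frac1T\sum_{t\le T}\mathbb E\|v_t\|\le\frac{\sqrt3\,(\mathbb Ea_T^{2/3})^{3/4}}{T^{5/6}},\qquad\frac1T\sum_{t\le T}\mathbb E\|e_t\|\le\frac{8L\sqrt q+9\sigma}{T^{1/3}}.\tag{20}$$

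The first bound also holds with $(w,b)$ in place of $(v,a)$. This proves (i).

**Step 4: the leading constant.** Here $o(1)$ denotes a quantity of magnitude at most $CT^{-c}$. Equations (7) and (16) now give

$$T^{-1/3}(\mathbb Eb_T^{2/3})^{1/2}\le\kappa_\ell\tau^{-2}\chi+o(1),\qquad q\le6\kappa_\ell\gamma^2\chi+o(1).$$

Under the hypothesis of (ii), $\vartheta\le1/8$. Thus (19) becomes

$$\gamma\chi^2\le c\big(\Delta+L\kappa_\ell\gamma^2\chi+\sigma\gamma\sqrt{\kappa_\ell\chi}\big)+o(1).$$

Comparing the left side with the largest term on the right gives $\chi^{3/2}\le c\Lambda+o(1)$. Furthermore,

$$\sqrt{\kappa_\ell}\,(\kappa_\ell\tau^{-2})^{3/2}=\vartheta<1,\qquad \sqrt{\kappa_\ell}\,L\sqrt q\le cL\kappa_\ell\gamma\sqrt\chi+o(1)\le c\Lambda+o(1).$$

Substituting into (20) proves (ii), once $T$ is large enough for $\Lambda$ to absorb the $o(1)$ terms. ∎

## D Analysis of Theorem 2

Part (ii) was proved in Appendix A. For (i), take $\ell=L$. Lemmas 3 and 4 apply, because $\tau>\kappa^{4/3}\ge\kappa^{2/3}$. Put

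$$Z=T^{2/3}+H^{1/2}+\mathcal E+W,$$

and fix $r\in(\tau^{-3/2},\kappa^{-2})$.

### D.1 Intermediate Lemma of Theorem 2

**Lemma 6.** *On every path,*

$$A_T\ge\tfrac32\gamma\bar a_T^{2/3}-CZ,\qquad\sum_{t\le T}\omega_t\eta_t^x\|w_t\|^2\le\tfrac32\gamma r\,\bar a_T^{2/3}+CZ.$$

*Proof.* Lemma 2(a) gives $D_i\le\Delta+(\|w_i\|^2+\|e_i\|^2)/\mu$. By (9) and Lemma 4,

$$B_t-A_t\le\Delta T^{2/3}+(P_T+\mathcal E)/\mu+W\le CZ.$$

Using (7) and $m_T\lesssim H^{2/3}$, we get $b_t^{2/3}\le a_t^{2/3}/\tau+CZ$. Since $r^{2/3}>1/\tau$, there is a constant $C_1$ such that every $t\le T$ satisfies

$$b_t\le C_1Z^{3/2}\qquad\text{or}\qquad b_t\le ra_t.$$

As $r<1$ and $m_T\lesssim Z^{3/2}$, this implies $\bar a_t\le a_{t-1}+CZ^{3/2}$. Lemma 1 gives the first claim.

The sum in the second claim equals $\gamma\sum_t(b_t-b_{t-1})\bar a_t^{-1/3}$. By Lemma 1, the indices with $b_t\le C_1Z^{3/2}$ contribute at most $CZ$. The remaining indices have $\bar a_t\ge b_t/r$, and they include $T$ if there are any. Their contribution is at most $\frac32\gamma r^{1/3}b_T^{2/3}\le\frac32\gamma r\bar a_T^{2/3}$. ∎

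### D.2 Proof of Theorem 2

Lemma 2(b) gives $\|\nabla\Phi(x_t)-v_t\|\le\kappa\|w_t\|+2\kappa\|e_t\|$. By smoothness of $\Phi$ and Young's inequality,

$$\Phi(x_{t+1})\le\Phi(x_t)-\tfrac12\eta_t^x\|v_t\|^2+\tfrac{\kappa^2}2\eta_t^x\|w_t\|^2+2\kappa d_t.\tag{21}$$

Summation by parts gives $\sum_{t\le T}\omega_t(\Phi(x_t)-\Phi(x_{t+1}))\le\Delta T^{2/3}$. Hence

$$A_T\le\kappa^2\sum_{t\le T}\omega_t\eta_t^x\|w_t\|^2+CZ.$$

Lemma 6 and $\kappa^2r<1$ now imply $\bar a_T^{2/3}\lesssim Z$. Let $U=\mathbb EH^{2/3}$, which is finite by Lemma 4. By (7), (11), Cauchy–Schwarz and Jensen's inequality,

$$U\lesssim\mathbb EZ\lesssim T^{2/3}+U^{3/4}+T^{1/3}U^{1/2}.$$

Thus $U\lesssim T^{2/3}$, and (20) gives (4). ∎

## E Analysis of Theorem 3

Necessity is Proposition 1. For sufficiency, we use the notation of Appendix C with all weights equal to one and $e_t=0$. In case (ii), take $\ell=L$. Asymptotic notation refers to $t\to\infty$ along a fixed trajectory.

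Let $r_t=\eta_t^x/\eta_t^y$. Put $r_*=\tau^{-1/(1-p)}$ if $p<1$, and $r_*=0$ if $p=1$. The hypotheses give $\kappa_\ell r_*<1$ in both cases, and $\kappa^2r_*<1$ in case (ii). Suppose, for a contradiction, that $a_t+b_t\to\infty$.

**Step 1: both accumulators diverge.** Since $p\le1$, $A_t$ diverges exactly when $a_t$ does, and in that case $\eta_t^x\to0$. Hence $X_t=o(A_t)+O(1)$. The same statements hold for $y$. Summing (8) gives

$$D_{t+1}=(1+o(1))A_t-(1+o(1))B_t+O(1).\tag{22}$$

If $a_t$ were bounded, (22) would make $D_t$ negative. If $b_t$ were bounded, Lemma 2(a) would bound $D_t$, whereas (22) would make it diverge. So both accumulators diverge, and both learning rates tend to zero.

**Step 2: the ratio is amplified.** By smoothness and Lemma 2(a), $\|w_{t+1}-w_t\|=o(1+\|w_t\|)$. For each fixed $k$ and all large $t$, it follows that either $\|w_t\|\le1$ or $b_t\ge k\|w_t\|^2/4$. Therefore $b_{t-1}/b_t\to1$.

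Let $\psi(u)=u^{1-p}/(1-p)$, or $\psi(u)=\log u$ if $p=1$. Comparison with integrals gives $B_t\sim\lambda\psi(b_t)$ and $A_t\le\gamma\psi(a_t)+O(1)$. Since $D_t\ge0$, equation (22) implies $\limsup\psi(b_t)/\psi(a_t)\le1/\tau<1$. As $r_t=(b_t/a_t)^p/\tau$, we conclude that $\limsup r_t\le r_*$.

**Step 3: the gradients are bounded.** By (8) and Lemma 2(a), for large $t$,

$$D_{t+1}-D_t\le2\eta_t^y\big[(\ell r_*-\mu+o(1))D_t+\mu\Delta\big].$$

Since $\ell r_*<\mu$, the sequence $D_t$ is bounded, and hence so is $\nabla f(z_t)$. Equation (22) now gives $A_t\sim B_t$.

**Step 4: the contradiction.** In case (ii), summing (21) gives $A_t\le(\kappa^2r_*+o(1))B_t$. This contradicts $A_t\sim B_t$.

In case (i), divide the inequality of Lemma 2(c) by $\eta_t^y$ and expand squares. For large $t$, this gives

$$\begin{aligned}&\frac{r_t}2\big(\|v_{t+1}\|^2-\|v_t\|^2\big)+\frac12\big(\|w_{t+1}\|^2-\|w_t\|^2\big)\\&\qquad\le\ell r_t(A_t-A_{t-1})-\mu(B_t-B_{t-1})+O(\|s_t\|^2).\end{aligned}$$

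The gradients are bounded, so the sum of the left sides is at least $-O\big(1+\sum_i(r_i-r_{i-1})_+\big)$. Since $r_{i-1}\ge r_ib_{i-1}/b_i$,

$$(r_i-r_{i-1})_+\le\frac{r_ib_i^{\,p-1}}{\lambda}(B_i-B_{i-1}).$$

The coefficient on the right tends to zero: for $p<1$ because $b_i\to\infty$, and for $p=1$ because $r_i\to0$. Thus $\mu B_t\le(\ell r_*+o(1))A_t$, which again contradicts $A_t\sim B_t$.

Hence $a_t+b_t$ is bounded, as claimed. ∎
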